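# The Long-Only Markowitz Fixed Point in p Steps for Walk-Summable Covariances

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

An investor who cannot sell short faces the problem

$$\begin{aligned}&\min_{x\in\mathbf R^p}\ \langle x,\Sigma x\rangle\\&\langle x,v\rangle=1\\&x\ge0,\end{aligned}\tag{1}$$

where $\Sigma$ is positive definite and $v$ has a positive entry. The choice $v=\mathrm e=(1,\dots,1)$ gives the minimum variance portfolio. Taking $v$ to be the expected excess returns gives the best Sharpe ratio.

The note *Analytic Solutions to the Markowitz Problem* (2021), cited as [AS], treats one factor and positive $v$. It writes the solution through the fixed point of a map $\psi$, and shows that iterating $\psi$ from $0$ reaches that point in $p$ steps.

We prove the same bound, for $v$ of any signs, whenever $\Sigma$ is *walk-summable*, meaning that its matrix of absolute partial correlations has spectral radius below one. This covers every model whose factors form a tree (market, sectors, industries, and so on) with each asset attached to one factor. The number of factors, their strength and the signs of the loadings are unrestricted. With short sales and proportional costs, $2p$ updates suffice for the same covariances.

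The long-only result is sharp in three ways. The count $p$ is attained, the threshold one cannot be raised, and a single asset exposed to two factors can make the iteration cycle. The same example shows that the map proposed in [AS] for a return constraint can cycle.

**Earlier work.** The one-factor formula is due to Clarke et al. (2011), and Kercheval and Sowunmi (2026) treat betas of both signs. For several factors and $v=\mathrm e$, Gunther et al. (2026) derive the fixed point equation, without a method for solving it. Such formulas also appear in unpublished work of Bernstein and Shkolnik. Our contribution is the step bound.

The iteration is known in optimization as the Newton-min or primal-dual active set method (Aganagić 1984; Hintermüller et al. 2002). It can cycle on positive definite matrices (Curtis et al. 2015). Linear step bounds are known for M-matrices (Chandrasekaran 1970; see Ben Gharbia and Gilbert 2012), which covers nonnegative partial correlations, and under certain norm conditions (Radons and Rump 2022).

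Walk-summability says that $\Sigma^{-1}$ lies in the larger class of H-matrices. For that class, convergence follows from Pang (1979) and Aganagić (1984), and a different, parametric method needs at most $p$ pivots (Pang and Chandrasekaran 1985). We know of no earlier polynomial bound for the iteration itself on H-matrices.

## 2. A formulation with many factors

Suppose that

$$\Sigma=B\Omega B^\top+\Delta,\tag{2}$$

where $B\in\mathbf R^{p\times q}$ has rows $\beta_i$, the factor covariance $\Omega$ is positive definite, and $\Delta=\operatorname{diag}(\delta_i^2)$ with $\delta_i>0$. For $\vartheta\in\mathbf R^q$ put $S(\vartheta)=\{i:\langle\beta_i,\vartheta\rangle<v_i\}$ and

$$\psi(\vartheta)=\Big(\Omega^{-1}+\sum_{i\in S(\vartheta)}\frac{\beta_i\beta_i^\top}{\delta_i^2}\Big)^{-1}\sum_{i\in S(\vartheta)}\frac{v_i\beta_i}{\delta_i^2}.\tag{3}$$

For $q=1$ this is the map analyzed in Section 3 of [AS].

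Write $K=\Sigma^{-1}$. Let $r(\Sigma)$ be the spectral radius of the matrix with zero diagonal and off-diagonal entries $|K_{ij}|/\sqrt{K_{ii}K_{jj}}$. Following Malioutov et al. (2006), call $\Sigma$ *walk-summable* if $r(\Sigma)<1$.

In a *tree model*, each factor is a real multiple of at most one earlier factor plus noise, and each asset return is a real multiple of one factor plus noise. All noise terms are uncorrelated and have positive variance.

**Theorem 2.1.** *Let $\Sigma$ in (2) be walk-summable. This holds if $\Omega$ is walk-summable and each row of $B$ has at most one nonzero entry, and in particular in every tree model. Then $\psi$ has a unique fixed point $\theta$, and*

$$\psi^{(p)}(0)=\theta,\qquad \psi^{(p+1)}(\vartheta)=\theta\quad\text{for all }\vartheta\in\mathbf R^q.$$

*The solution of (1) is $x=w/\langle w,v\rangle$, where $w=\Delta^{-1}(v-B\theta)_+$.*

We deduce this from a statement that does not involve factors. For $S\subseteq\{1,\dots,p\}$, define $w(S)$ and $z(S)$ by the linear system

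$$\Sigma w-z=v,\qquad z_i=0\ \ (i\in S),\qquad w_i=0\ \ (i\notin S).\tag{4}$$

Thus $w(S)$ is the unconstrained portfolio on $S$, before normalization. Put

$$T(S)=\{i\in S:w_i(S)>0\}\cup\{i\notin S:z_i(S)<0\}.$$

**Theorem 2.2.** *Let $\Sigma$ be positive definite. Suppose there is a matrix $C$ such that $C$ and $G=C\Sigma$ have positive diagonals, and the matrix $N$ given by*

$$N_{ii}=0,\qquad N_{ij}=\operatorname{diam}\Big\{0,\ \frac{G_{ij}}{G_{jj}},\ \frac{C_{ij}}{C_{jj}}\Big\}\quad(i\ne j)\tag{5}$$

*has spectral radius below one. Then there is a set $S^*$ with $T(S^*)=S^*$ and $T^{(p)}(S)=S^*$ for every $S$. The solution of (1) is $w(S^*)/\langle w(S^*),v\rangle$.*

Here are three choices of $C$.

1. If $C=K$, then $N_{ij}=|K_{ij}|/K_{jj}$. By a diagonal similarity, $N$ has spectral radius $r(\Sigma)$.
2. If $C=I$, the condition is that the absolute off-diagonal *correlations* have spectral radius below one.
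3. Let $A=(I-\Sigma)(I+\Sigma)^{-1}$ satisfy $\|A\|_\infty<1/2$, one of the conditions of Radons and Rump. Take $C=I+A$. Then $G=I-A$ and $N_{ij}=2|A_{ij}|/h_j$, where $h_j=1-A_{jj}^2$. Hence $(Nh)_i<1-2|A_{ii}|\le h_i$, and the theorem applies.

## 3. Reaching the fixed point

The proof in [AS] uses monotonicity of the iterates. Here an asset may leave the portfolio and later return, so we follow all starting sets at once. We show that each step settles one more asset permanently.

**Assumptions.**

1. $\Sigma$ is positive definite.
2. $C$, $G$ and $N$ are as in Theorem 2.2.

**Notations.**

1. The *score* of asset $i$ is $\xi_i(S)=G_{ii}w_i(S)-C_{ii}z_i(S)$. One of the two terms vanishes, so $T(S)=\{i:\xi_i(S)>0\}$.
2. A *face* is a family $\mathcal F=\{S:P\subseteq S\subseteq P\cup U\}$ with $P\cap U=\emptyset$. The assets in $U$ are *undecided*.
3. For a real function $f$ on a face, $\operatorname{osc}f=\max f-\min f$.

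**Lemma 3.1.** *In every face $\mathcal F$ with $U\neq\emptyset$, some $i\in U$ belongs to $T(S)$ either for all $S\in\mathcal F$ or for none.*

*Proof.* Suppose not, and put $\omega_i=\operatorname{osc}\xi_i$ for $1\le i\le p$. For each $i\in U$, the score takes both a positive and a nonpositive value on $\mathcal F$. Therefore

$$\omega_i>0\quad\text{and}\quad 0\in[\min\xi_i,\max\xi_i]\qquad(i\in U).\tag{6}$$

Let $m_{ij}(S)$ equal $G_{ij}/G_{jj}$ if $j\in S$, and $C_{ij}/C_{jj}$ otherwise.

**Claim 1.** For all $i$ and $S$,

$$\xi_i(S)=(Cv)_i-\sum_{j\ne i}m_{ij}(S)\,\xi_j(S).$$

*Proof of Claim 1.* Multiplying (4) by $C$ gives $Gw-Cz=Cv$. If $j\in S$, then $z_j=0$ and $w_j=\xi_j/G_{jj}$. If $j\notin S$, then $w_j=0$ and $z_j=-\xi_j/C_{jj}$. In both cases $G_{ij}w_j-C_{ij}z_j=m_{ij}\xi_j$. Sum over $j$ and use $m_{ii}=1$.

**Claim 2.** For $i\ne j$, we have $\operatorname{osc}(m_{ij}\xi_j)\le N_{ij}\omega_j$.

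*Proof of Claim 2.* If $j\notin U$, then $m_{ij}$ is constant on $\mathcal F$ and $|m_{ij}|\le N_{ij}$, which gives the bound.

Let $j\in U$. By (5), the values of $m_{ij}$ lie in an interval $[-a,b]$ with $a,b\ge0$ and $a+b=N_{ij}$. By (6), the values of $\xi_j$ lie in $[-c,d]$ with $c,d\ge0$ and $c+d=\omega_j$. Their product lies in

$$[-\max(ad,bc),\ \max(ac,bd)].$$

This interval has length at most $(a+b)(c+d)$, which proves the claim.

The two claims give $0\le\omega\le N\omega$ entrywise. Since $N$ is nonnegative, $\omega\le N^k\omega$ for every $k$. Since $N^k\to0$, we get $\omega=0$, contradicting (6). ∎

Cube orientations with the property in Lemma 3.1 are called decomposable. The counting argument below is the standard one for them (see Schurr and Szabó 2004).

**Corollary 3.2.** *$T^{(p)}$ is constant, and its value $S^*$ satisfies $T(S^*)=S^*$.*

*Proof.* Call a face *closed* if $T$ maps it into itself. The family of all sets is closed and has $p$ undecided assets. Let $\mathcal F$ be closed with $U\ne\emptyset$. By Lemma 3.1, $T$ maps $\mathcal F$ into a face $\mathcal F'\subset\mathcal F$ with one fewer undecided asset. This face is again closed. After $p$ steps we reach a closed face with a single member. ∎

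*Remark.* So far we have used positive definiteness only to solve (4). The corollary therefore also holds for nonsymmetric matrices with invertible principal submatrices that satisfy the condition on $N$. With $C=I$, it bounds the Newton-min method by $p$ updates for every H-matrix with positive diagonal.

*Proof of Theorem 2.2.* Since $T(S^*)=S^*$, the vectors $w=w(S^*)$ and $z=z(S^*)$ are nonnegative, and $\langle w,z\rangle=0$. Every feasible $x$ satisfies

$$\langle x,\Sigma w\rangle=1+\langle x,z\rangle\ge1.$$

A feasible $x$ exists, so $w\ne0$ and $\langle w,v\rangle=\langle w,\Sigma w\rangle>0$. Thus $x^*=w/\langle w,v\rangle$ is feasible, and

$$\langle x,\Sigma x^*\rangle\ge1/\langle w,v\rangle=\langle x^*,\Sigma x^*\rangle.$$

It follows that $\langle x,\Sigma x\rangle-\langle x^*,\Sigma x^*\rangle\ge\langle x-x^*,\Sigma(x-x^*)\rangle$, so $x^*$ is the unique solution. ∎

For factor models we need two standard closure properties, whose proof we include.

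**Lemma 3.3.** *The covariance of a random vector stays walk-summable if we*

*(a) append a multiple of one coordinate plus uncorrelated noise of positive variance, or*

*(b) delete a coordinate.*

*Proof.* Let $K$ be the inverse covariance. Let $K^\flat$ have the same diagonal and off-diagonal entries $-|K_{ij}|$. By the Perron–Frobenius theorem, walk-summability is equivalent to positive definiteness of $K^\flat$. It is also equivalent to $K^\flat h>0$ for some $h>0$.

(a) Suppose we append $b$ times coordinate $k$, plus noise of variance $\delta^2$. The new inverse covariance $K'$ has quadratic form $\langle y,Ky\rangle+(t-by_k)^2/\delta^2$ in the variables $(y,t)$. So $K'^\flat$ has the form $\langle y,K^\flat y\rangle+(t-|b|y_k)^2/\delta^2$, which is positive definite.

(b) Deleting coordinate $k$ gives $K'_{ij}=K_{ij}-K_{ik}K_{kj}/K_{kk}$. Take $h>0$ with $K^\flat h>0$. For $i\ne k$, the triangle inequality gives

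$$K'_{ii}h_i-\sum_{j\ne i,k}|K'_{ij}|h_j\ \ge\ (K^\flat h)_i+\frac{|K_{ik}|}{K_{kk}}(K^\flat h)_k\ >0.\qquad∎$$

*Proof of Theorem 2.1.* In a tree model, $\Omega$ is walk-summable by repeated use of Lemma 3.3(a). Whenever $\Omega$ is walk-summable and each asset loads on at most one factor, we can append the assets and then delete the factors. So $\Sigma$ is walk-summable in these cases.

Now let $\Sigma$ be walk-summable, so that Theorem 2.2 applies with $C=K$. Put $\theta_S=\Omega B^\top w(S)$. By (2) and (4),

$$v-B\theta_S=\Delta w(S)-z(S).\tag{7}$$

For $i\in S$ this gives $w_i(S)=(v_i-\langle\beta_i,\theta_S\rangle)/\delta_i^2$. Substituting into $\Omega^{-1}\theta_S=B^\top w(S)$ gives the first identity below, and reading off signs in (7) gives the second:

$$\psi(\vartheta)=\theta_{S(\vartheta)},\qquad S(\theta_S)=T(S).\tag{8}$$

Hence $\psi^{(p+1)}$ is constant with value $\theta=\theta_{S^*}$. This is a fixed point by (8), and it is the only one.

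Since $\theta_\emptyset=0$, we have $S(0)=T(\emptyset)$. Therefore $\psi^{(p)}(0)=\theta_{T^{(p)}(\emptyset)}=\theta$. Finally, (7) at $S^*$ gives $w(S^*)=\Delta^{-1}(v-B\theta)_+$. ∎

## 4. Adding short sales and proportional costs

Consider

$$\min_{w\in\mathbf R^p}\ \tfrac12\langle w,\Sigma w\rangle-\sum_i a_i(w_i)_++\sum_i b_i(-w_i)_+,\tag{9}$$

where $-\infty<a_i<b_i\le\infty$. Here $a_i$ is the expected return less the cost of buying, and $b_i$ is the expected return plus the cost of selling short. The value $b_i=\infty$ imposes $w_i\ge0$. If $a=v$ and every $b_i$ is infinite, we recover (1) up to normalization.

A *state* $s$ labels each asset $1$ (long), $2$ (out) or $3$ (short). Label $3$ is allowed only when $b_i<\infty$. The state determines $w$ and $y=\Sigma w$ through

$$y_i=a_i\ \ (s_i=1),\qquad w_i=0\ \ (s_i=2),\qquad y_i=b_i\ \ (s_i=3).$$

Let $L_i(u)$ equal $1$, $2$ or $3$ according as $u<a_i$, $a_i\le u\le b_i$ or $u>b_i$. Fix numbers $0<t_i\le1/K_{ii}$, and update all labels at once by

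$$s_i\leftarrow L_i(y_i-t_iw_i).\tag{10}$$

This is a semismooth Newton method of the kind used for $\ell_1$ penalties by Griesse and Lorenz (2008).

In the model (2) we have $K\preceq\Delta^{-1}$, so $t_i=\delta_i^2$ is allowed. The argument of $L_i$ is then $\langle\beta_i,\theta\rangle$ with $\theta=\Omega B^\top w$. Thus (10) is again an iteration on $\mathbf R^q$, and it extends (3).

**Theorem 4.1.** *Let $\Sigma$ be walk-summable, let $0<t_i\le 1/K_{ii}$ for all $i$, and let $m$ of the $b_i$ be finite. From any state, at most $p+m$ updates (10) lead to a fixed state whose $w$ solves (9).*

## 5. Proof

Since $w=Ky$, the quantity $c_i=y_i-w_i/K_{ii}$ satisfies

$$c_i=-\sum_{j\ne i}\frac{K_{ij}}{K_{ii}}\,y_j.\tag{11}$$

Call $L_i(c_i)$ the *target* of asset $i$ in the given state.

**Claim 1.** The new label lies weakly between the old label and the target. It equals the old label exactly when the target does.

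*Proof of Claim 1.* The argument in (10) is $y_i+t_iK_{ii}(c_i-y_i)$, with $0<t_iK_{ii}\le1$. If $s_i=2$, then $y_i=c_i$ and the new label is the target. If $s_i=1$, then $y_i=a_i$. Targets $1$ and $2$ then give labels $1$ and $2$ respectively, and target $3$ gives label $2$ or $3$. The case $s_i=3$ is symmetric.

A *box* is a set of states $I=I_1\times\dots\times I_p$, where each $I_i$ is a nonempty interval of allowed labels. Call it *closed* if, in every state of $I$, the target of every asset $i$ lies in $I_i$.

**Claim 2.** If a box has more than one state, then some $I_i$ with at least two labels has an endpoint that is never the target of $i$ on the box.

*Proof of Claim 2.* Suppose not. We show that $\operatorname{osc}y_i\le\operatorname{osc}c_i$ on the box, for every $i$.

If $I_i$ is a single label, then either $y_i$ is constant or $y_i=c_i$. Otherwise both endpoints of $I_i$ occur as targets. If $1\in I_i$, this gives $\min c_i<a_i\le\max c_i$. If $3\in I_i$, it gives $\min c_i\le b_i<\max c_i$. Under label $2$ we have $y_i=c_i$. So all values of $y_i$ lie in $[\min c_i,\max c_i]$, as required.

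By (11),

$$\operatorname{osc}c_i\le\sum_{j\ne i}\frac{|K_{ij}|}{K_{ii}}\operatorname{osc}c_j.$$

The nonnegative matrix on the right has spectral radius $r(\Sigma)<1$. As in Lemma 3.1, every $c_i$ is therefore constant on the box. But some asset has two different targets. This contradiction proves the claim.

Now let $I$ be closed with more than one state. Remove the endpoint given by Claim 2, and call the result $I'$. Then $I'$ is closed, and by Claim 1 the update maps $I$ into $I'$.

The box of all states is closed and has $\sum_i(|I_i|-1)=p+m$. So after $p+m$ updates, every orbit lies in a closed box with one state. In that state every label equals its target, so the state is fixed. Moreover:

- Label $1$ gives $y_i=a_i$ and $w_i>0$.
- Label $2$ gives $a_i\le y_i\le b_i$ and $w_i=0$.
- Label $3$ gives $y_i=b_i$ and $w_i<0$.

These are the optimality conditions of the convex problem (9). ∎

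## 6. Slow orbits and cycles

**Proposition 6.1.** *For every $p$, both counts in Theorem 2.1 are attained by a one-factor model.*

*Proof.* The construction resembles the worst case for projection onto a simplex in Condat (2016). Take $\Omega=1$, $\beta_i=1$ and $v_i=i$. Put $S_k=\{k,\dots,p\}$ and

$$\theta_k=\theta_{S_k}=\frac{\sum_{i\ge k}i/\delta_i^2}{1+\sum_{i\ge k}1/\delta_i^2}.$$

Choose $\delta_p$ so that $p-1<\theta_p<p$, and then treat $k=p-1,\dots,1$ in turn. The number $\theta_k$ is a strict convex combination of $k$ and $\theta_{k+1}>k$. A small enough $\delta_k$ therefore gives $k<\theta_k<k+1$, and also $\theta_k<\theta_{k+1}$.

Under $\psi$ we then have

$$p\mapsto0\mapsto\theta_1\mapsto\dots\mapsto\theta_p.$$

These points are distinct, and the last one is fixed. ∎

For the remaining statements take $p=4$, $v=\mathrm e$ and

$$\beta=(-1,1,0,0),\qquad\alpha=(-8,1,-2,-1),\qquad(\delta_i^{-2})=(2,2,83,1).\tag{12}$$

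**Proposition 6.2.**

*(a) There is a two-factor model, with only one asset exposed to both factors, in which the orbit of $0$ under $\psi$ enters a cycle of length three.*

*(b) The map of [AS, Section 4], for one factor and the constraint $\langle x,\alpha\rangle\ge\mu$, has a cycle of length three on a feasible problem.*

*Proof.* Let $0\le\kappa<1$ and $\ell_i=1-\theta\beta_i+\lambda\alpha_i$. For a set $S$, minimize

$$\theta^2+\kappa\lambda^2+\sum_{i\in S}\ell_i^2/\delta_i^2$$

over $(\theta,\lambda)$. The data (12) give the following.

| $S$ | Normal equations | $\lambda$ | Signs of $\ell$ |
|---|---|---|---|
| $\{1,2,3,4\}$ | $5\theta=18\lambda,\quad(463+\kappa)\lambda-18\theta=181$ | $\dfrac{905}{1991+5\kappa}$ | $(-,-,+,+)$ |
| $\{3,4\}$ | $\theta=0,\quad(333+\kappa)\lambda=167$ | $\dfrac{167}{333+\kappa}$ | $(-,+,-,+)$ |
| $\{2,4\}$ | $3\theta-2\lambda=2,\quad(3+\kappa)\lambda-2\theta=-1$ | $\dfrac1{5+3\kappa}$ | $(+,+,+,+)$ |

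The signs follow because the three values of $\lambda$ lie in $(5/13,1/2)$, $(1/2,1)$ and $(0,1/5]$ respectively. So the rule $S\mapsto\{i:\ell_i>0\}$ permutes the three sets cyclically.

(a) For $\kappa>0$, this minimization is the map (3) with $B=(\beta,-\alpha)$ and $\Omega=\operatorname{diag}(1,1/\kappa)$. The orbit of $0$ starts with $S(0)=\{1,2,3,4\}$.

Replace the factors $g_1,g_2$ by $g_1-g_2$ and $g_2$. This leaves $\Sigma$, and hence $T$, unchanged. The rows of $B$ become $(-1,7)$, $(1,0)$, $(0,2)$ and $(0,1)$. The new $\Omega$ is walk-summable, as is every positive definite $2\times2$ matrix.

(b) Take factor variance $1$ and $\mu=0$. The problem is feasible because $\alpha_2>0$. For a set $S$, the map of [AS] solves

$$\tilde\theta=\langle\beta,w\rangle,\qquad\langle\alpha,w\rangle=0$$

for $(\tilde\theta,\rho)$, where $w_i=(\alpha_i+\rho-\tilde\theta\beta_i)/\delta_i^2$ on $S$ and $w_i=0$ elsewhere. The next set is $\{i:\alpha_i+\rho-\tilde\theta\beta_i>0\}$.

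These are the normal equations above at $\kappa=0$, with $(\tilde\theta,\rho)=(\theta/\lambda,1/\lambda)$. The three $2\times2$ systems of [AS] have determinants $905$, $167$ and $1$, so the map is defined. Since $\lambda>0$, the signs agree with the table. The cycle is

$$\Big(\frac{18}5,\frac{11}5\Big)\mapsto\Big(0,\frac{333}{167}\Big)\mapsto(4,5)\mapsto\Big(\frac{18}5,\frac{11}5\Big).\qquad∎$$

**Proposition 6.3.** *For every $c>1$ there is an instance of (1) with eight assets and $r(\Sigma)<c$ on which the orbit of $\emptyset$ under $T$ cycles. If $r(\Sigma)=1$, then $T^{(p)}$ is still constant for all $v$ outside a finite union of hyperplanes.*

*Proof.* Let $\Sigma$ be the covariance in Proposition 6.2(a). For $\varepsilon>0$ put $v=(\mathrm e,-M\mathrm e)$ and

$$\Sigma_\varepsilon=\begin{pmatrix}\Sigma&\Sigma\\\Sigma&\Sigma+\varepsilon I\end{pmatrix},\qquad\text{so that}\qquad\Sigma_\varepsilon^{-1}=\begin{pmatrix}K+I/\varepsilon&-I/\varepsilon\\-I/\varepsilon&I/\varepsilon\end{pmatrix}.$$

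For $S\subseteq\{1,2,3,4\}$, the first four coordinates of $w(S)$ and $z(S)$ are as before, and $z_{i+4}(S)=z_i(S)+1+M$. This is positive for a large $M$ independent of $\varepsilon$. So the new assets never enter, and the cycle persists.

As $\varepsilon\to0$, the matrix of absolute partial correlations tends to $\left(\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right)$. Hence $r(\Sigma_\varepsilon)\to1$.

For the second statement, let $\Sigma$ be any covariance with $r(\Sigma)=1$. Each $w_i(S)$ with $i\in S$, and each $z_i(S)$ with $i\notin S$, is a nonzero linear function of $v$. If none of them vanishes at $v$, then replacing $K$ by $K+\varepsilon I$ leaves $T$ unchanged for small $\varepsilon>0$. The perturbed covariance is walk-summable, so Corollary 3.2 applies. ∎

## 7. Algorithm for tree models

Let factor $k$ equal $\gamma_k$ times factor $\pi(k)<k$, plus noise of variance $\sigma_k^2$. For a factor with no parent, omit the terms involving $\pi(k)$. Let asset $i$ have the scalar loading $\beta_i$ on factor $k(i)$.

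**Algorithm 1.** Start with $\theta=0$, and repeat steps 1–3 a total of $p$ times.

1. For each $k$, set $d_k=\sum\beta_i^2/\delta_i^2$ and $g_k=\sum v_i\beta_i/\delta_i^2$. Both sums run over the assets with $k(i)=k$ and $\beta_i\theta_k<v_i$.
2. For $k=q,\dots,1$, add $\gamma_k^2d_k/(1+\sigma_k^2d_k)$ to $d_{\pi(k)}$, and add $\gamma_kg_k/(1+\sigma_k^2d_k)$ to $g_{\pi(k)}$.
3. For $k=1,\dots,q$, set $\theta_k=(\gamma_k\theta_{\pi(k)}+\sigma_k^2g_k)/(1+\sigma_k^2d_k)$.

Return $w/\langle w,v\rangle$, where $w_i=(v_i-\beta_i\theta_{k(i)})_+/\delta_i^2$.

**Claim.** In a tree model, Algorithm 1 solves (1) exactly with $O(p(p+q))$ arithmetic operations and comparisons.

*Proof.* With $d_k$ and $g_k$ as in step 1, the vector $\psi(\theta)$ minimizes

$$\sum_k\Big(\frac{(u_k-\gamma_ku_{\pi(k)})^2}{2\sigma_k^2}+\frac{d_ku_k^2}2-g_ku_k\Big)$$

over $u\in\mathbf R^q$. Step 2 eliminates $u_q,\dots,u_1$ in turn, and step 3 substitutes back. Each round thus evaluates $\psi$ in $O(p+q)$ operations. By Theorem 2.1, $p$ rounds suffice. ∎

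## References

- [AS] *Analytic Solutions to the Markowitz Problem.* Manuscript, December 1, 2021.
- M. Aganagić (1984). Newton's method for linear complementarity problems. *Math. Programming* 28.
- I. Ben Gharbia and J. Ch. Gilbert (2012). Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix. *Math. Programming* 134.
- R. Chandrasekaran (1970). A special case of the complementary pivot problem. *Opsearch* 7.
- R. Clarke, H. de Silva and S. Thorley (2011). Minimum-variance portfolio composition. *J. Portfolio Management* 37.
- L. Condat (2016). Fast projection onto the simplex and the $\ell_1$ ball. *Math. Programming* 158.
- F. Curtis, Z. Han and D. Robinson (2015). A globally convergent primal-dual active-set framework for large-scale convex quadratic optimization. *Comput. Optim. Appl.* 60.
- R. Griesse and D. Lorenz (2008). A semismooth Newton method for Tikhonov functionals with sparsity constraints. *Inverse Problems* 24.
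- N. Gunther, A. Kercheval and O. Sowunmi (2026). Understanding the long-only minimum variance portfolio. arXiv:2603.07692.
- M. Hintermüller, K. Ito and K. Kunisch (2002). The primal-dual active set strategy as a semismooth Newton method. *SIAM J. Optim.* 13.
- A. Kercheval and O. Sowunmi (2026). The long-only minimum variance portfolio in a one-factor market: theory and asymptotics. arXiv:2604.09986.
- D. Malioutov, J. Johnson and A. Willsky (2006). Walk-sums and belief propagation in Gaussian graphical models. *J. Mach. Learn. Res.* 7.
- J.-S. Pang (1979). Hidden Z-matrices with positive principal minors. *Linear Algebra Appl.* 23.
- J.-S. Pang and R. Chandrasekaran (1985). Linear complementarity problems solvable by a polynomially bounded pivoting algorithm. *Math. Programming Study* 25.
- M. Radons and S. Rump (2022). Convergence results for some piecewise linear solvers. *Optim. Letters* 16.
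- I. Schurr and T. Szabó (2004). Finding the sink takes some time. *Discrete Comput. Geom.* 31.
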